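# BOUNDING THE DISCREPANCY OF OPTIMAL SEQUENCES IN THE PRODUCTION RATE VARIATION PROBLEM (PRVP)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For the min-sum PRV problem with a convex function $f$ common to all variants, we determine the smallest bound that can be imposed on the discrepancies, in every instance, without losing the optimum. For even $f$ it is the least $b\ge1$ such that $f$ is affine on $[b-2,b]$. It is therefore 2 for absolute discrepancies and infinite for strictly convex $f$. With $V$ variants the bound $\frac12+\dots+\frac1V$ always suffices and is best possible over all convex functions. For each function $|x|^c$ with $c>1$, a bound of order $\log V$ is necessary.

## 1. Introduction

A mixed-model line has to produce $U$ units, $u_i$ of them of variant $i$ $(1\le i\le V)$, while keeping the output of each variant close to its ideal value. Miltenburg (1989) measured the regularity of a sequence by the sum of the squared or absolute discrepancies between real and ideal output. Kubiak and Sethi (1991, 1994) reduced the minimization of such sums to an assignment problem. Steiner and Yeomans (1993) minimized the largest discrepancy instead. It can always be kept below 1, a property known in apportionment as *quota* (Still (1980), Tijdeman (1980)).

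Bautista, Companys and Corominas (1994) treat these criteria together. They show that, at a single instant, the largest fractions (LF) procedure is optimal for every convex function of the discrepancy, so that quota costs nothing, whatever the function. They also remark that the assignment matrix can be reduced by imposing a bound on the discrepancies. This suggests a question: *for a given convex function, what is the smallest bound that can be imposed on a whole sequence at no cost?*

Earlier work concentrates on whether the bound 1 will do for Miltenburg's functions. Kovalyov, Kubiak and Yeomans (2001) studied this computationally, and counterexamples were given by Corominas and Moreno (2003) and by Lebacque, Jost and Brauner (2007). As we recall it, the survey by Dhamala and Khadka (2009) goes on to ask for the least valid bound for these functions. We know of no published result that decides whether it is finite, or that considers how it depends on the function.

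We answer the question for every convex function common to all variants. The answer depends only on where the function has an affine piece of length 2. We also find the exact worst case, over all such functions, for each number of variants. It is $\frac12+\dots+\frac1V$, a constant already known as the guarantee of the greedy rule in on-line sequencing; see Adler et al. (2003) and Coppersmith et al. (2011). Those results concern sequences built one unit at a time, whereas ours concern global optima.

Section 2 defines the bounds and Section 3 determines them. Section 4 contains examples and Section 5 the conclusions. The two constructions of extreme instances are given in the appendices.

## 2. The PRV problem: bounds on the discrepancy

Let $V\ge2$ and $r_i=u_i/U$, and number the variants so that $r_1\ge\dots\ge r_V$. If $x_{ih}$ is the number of units of variant $i$ in the first $h$ positions, its discrepancy at instant $h$ is:

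$$e_i(h)=x_{ih}-r_ih\qquad(0\le h\le U)$$

The discrepancies add up to zero at every instant, and they all vanish at $0$ and at $U$. For a convex $f:\mathbb R\to\mathbb R$ we write:

$$z_S=\sum_{h=1}^U\sum_{i=1}^V f(e_i(h)),\qquad z_m=\max_{i,h}|e_i(h)|$$

*Optimal* will always mean minimizing $z_S$. Adding an affine function to $f$ changes $z_S$ by a constant, so the usual normalization $f\ge0$, $f(0)=0$ is immaterial. The quantities to be determined are:

$$B_V(f)=\sup_{u_1,\dots,u_V}\ \min\{z_m:\text{the sequence is optimal}\},\qquad B(f)=\sup_V B_V(f)$$

Reversing a sequence replaces $e_i(h)$ by $-e_i(U-h)$. Statements about lower bounds for $f(x)$ therefore follow from statements about upper bounds for $f(-x)$.

Let $a=(i,k)$ denote unit $k$ of variant $i$, and $t_a$ its position. We put:

$$\ell_a(h)=k-r_ih,\qquad g(y)=f(y)-f(y-1),\qquad \varphi_a(t)=\sum_{h=t}^U g(\ell_a(h))$$

The function $g$ is continuous and nondecreasing, and it is strictly increasing if $f$ is strictly convex.

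We use the following result from Section 3 of Bautista, Companys and Corominas (1994); see also Kubiak and Sethi (1994). *Up to a constant, $z_S=\sum_a\varphi_a(t_a)$. In any assignment of units to positions, interchanging two units of one variant that are out of order does not increase this sum.* An optimal sequence is thus optimal among all assignments, ordered or not.

Suppose that in an optimal sequence the units $a,a_1,\dots,a_w$ occupy positions $t_0<t_1<\dots<t_w$. Moving $a$ to $t_w$ and each $a_q$ to $t_{q-1}$ cannot reduce the cost, so:

$$\sum_{h=t_0}^{t_w-1}g(\ell_a(h))\ \le\ \sum_{q=1}^w\ \sum_{h=t_{q-1}}^{t_q-1}g(\ell_{a_q}(h))\tag{1}$$

Finally, $\mu_j(h)$ denotes the mean of $e_1(h),\dots,e_j(h)$, and $H_j=1+\frac12+\dots+\frac1j$.

## 3. The PRV problem: determination of the bounds

### Bounds valid for any number of variants

With the convention $\min\emptyset=\infty$, let:

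$$b^+=\min\{b\ge1: f\text{ is affine on }[b-2,b]\},\qquad b^-=\min\{b\ge1: f\text{ is affine on }[-b,2-b]\}$$

**Theorem 1.** *Let $f$ be convex. Every instance has an optimal sequence with $-b^-<e_i(h)<b^+$ for all $i$ and $h$. Moreover:*

$$B(f)=\max(b^+,b^-)$$

In particular, quota can be imposed at no cost in all instances only if $f$ is affine on $[-1,1]$, that is, only if it makes no distinction between sequences that satisfy quota.

The first assertion rests on the following proposition.

**Proposition 1.** *Let $f$ be convex and affine on $[b-2,\infty)$, with $b\ge1$. Any optimal sequence can be transformed into an optimal sequence whose discrepancies are all less than $b$. If the original discrepancies all exceed $-b'$, with $b'\ge1$, so do the new ones.*

*Proof.* The function $g$ attains its maximum $\gamma$ at every point of $[b-1,\infty)$. Call an instant $h$ *high* if some unit $a$ has $t_a\le h$ and $\ell_a(h)>b-1$. The instant $U$ is not high. Cut the sequence after every instant that is not high, and consider one of the resulting blocks of positions $[p,q]$.

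Let $a'$ be a unit of the block with $t_{a'}>p$. The instant $t_{a'}-1$ is high; let $a$ be a unit that makes it so. In (1), applied to the pair $a,a'$, every term on the left equals $\gamma$. Hence so does every term on the right, and by monotonicity:

$$g(\ell_{a'}(h))=\gamma\qquad\text{for all }h<t_{a'}\tag{2}$$

For each unit $a=(i,k)$ of the block, put:

$$J_a=\left(\frac{k-b}{r_i},\frac{k-b+1}{r_i}\right),\qquad R_a=\left\lfloor\frac{k-b}{r_i}\right\rfloor+1,\qquad D_a=\left\lceil\frac{k-b+1}{r_i}\right\rceil$$

For integer $t$, the condition $t\ge R_a$ means $\ell_a(t)<b$, and $t\le D_a$ means $\ell_a(t-1)>b-1$. We have $R_a\le D_a$, and $D_a\le q$ because $q$ is not high. Therefore the window

$$W_a=[\max(p,R_a),\ \max(t_a,D_a)]$$

is a nonempty subinterval of the block. By (2) and the meaning of $D_a$:

$$\varphi_a(t)=\varphi_a(p)-(t-p)\gamma\qquad\text{for }t\in W_a\cup\{t_a\}$$

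Consequently, any assignment of the units of the block to distinct positions in their windows has the original cost.

By Hall's theorem, such an assignment exists if each interval $[s,s']\subseteq[p,q]$ contains the windows of at most $s'-s+1$ units. There are two cases:

- If $s=p$, each of these units has $t_a\in[p,s']$, and the inequality follows.
- If $s>p$, each of them has $J_a\subseteq[s-1,s']$. The intervals $J_a$ of variant $i$ are disjoint and have length $1/r_i$, so at most $r_i(s'-s+1)$ of them fit. Adding over $i$ gives the inequality.

We make this reassignment in every block. In a sequence, the two bounds of the statement are respectively equivalent to:

$$\ell_a(t_a)<b\quad\forall a,\qquad\qquad \ell_a(t_a-1)>1-b'\quad\forall a$$

The first condition now holds. The second is preserved, since a unit is delayed only to a position $t$ with $\ell_a(t-1)>b-1\ge0$. These conditions are release dates and deadlines that are nondecreasing in $k$. Putting the units of each variant in order therefore preserves them, and does not increase the cost. ∎

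*Proof of Theorem 1.* Let $\tilde f$ coincide with $f$ on $[-b^-,b^+]$ and continue its affine piece beyond each finite end of this interval. Then $\tilde f$ is convex and $\tilde f\le f$.

Start from a sequence optimal for $\tilde f$. Apply Proposition 1 in reverse time if $b^-$ is finite, and then in forward time if $b^+$ is finite. The result is optimal for $\tilde f$ and has all its discrepancies in $(-b^-,b^+)$, where $\tilde f=f$. It is therefore optimal for $f$. This proves the first assertion and $B(f)\le\max(b^+,b^-)$. The opposite inequality is proved in **Appendix 1**. ∎

### Bounds for a given number of variants

**Theorem 2.** *If $f$ is strictly convex, every optimal sequence satisfies:*

$$|e_j(h)|\ \le\ H_V-H_j+1-\frac1j\ \le\ H_V-1\qquad\text{for all }j,h$$

*If $f$ is convex, some optimal sequence does. Moreover, for every $V\ge2$:*

$$\sup_{f\text{ convex}}B_V(f)=H_V-1$$

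Although an optimal sequence need not agree with LF, the next proposition shows that it retains a nested form of the LF property.

**Proposition 2.** *Let $f$ be strictly convex. If an optimal sequence has variant $j$ in position $t$, then at each of the instants $t-1$ and $t$ the discrepancies $e_1,\dots,e_j$ lie in an interval of length 1.*

*Proof.* By (1), if a unit $a$ precedes a unit $a'$, then $\ell_a(h)\le\ell_{a'}(h)$ for some $h\in[t_a,t_{a'}-1]$. Both functions are affine. The inequality therefore holds for all $h\ge t_{a'}-1$ if the rate of $a$ is at least that of $a'$, and for all $h\le t_a$ if it is at most that of $a'$.

Let $a=(j,k)$ be the unit in position $t$. Take $i<j$ and put $x=x_{it}=x_{i,t-1}$. The unit $(i,x)$ precedes $a$, and $(i,x+1)$ follows it. Since $r_i\ge r_j$, for $h\in\{t-1,t\}$ we obtain:

$$x-r_ih\ \le\ \ell_a(h)\ \le\ x+1-r_ih$$

If one of these two units does not exist, the corresponding inequality still holds. For $x=0$ it follows from $r_i\ge r_j$, and for $x=u_i$ from $\ell_a(h)\le r_j(U-h)\le r_i(U-h)$.

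Thus $e_i(h)\in[\ell_a(h)-1,\ell_a(h)]$, and $e_j(h)$ is an end of this same interval. ∎

*Proof of Theorem 2.* Let $f$ be strictly convex, and fix $j\ge2$. Consider a maximal interval of instants during which the outputs of variants $j,\dots,V$ do not change. On it, the function

$$\mu_{j-1}-e_j=-\frac1{j-1}\sum_{i\ge j}e_i-e_j$$

is affine in $h$. Each end of the interval is $0$, $U$, or an instant to which Proposition 2 applies for a variant of index at least $j$. Hence $|\mu_{j-1}-e_j|\le1$ at both ends, and so throughout. It follows that, at every instant:

$$|\mu_{j-1}-\mu_j|\le\frac1j,\qquad|e_j-\mu_j|\le1-\frac1j\tag{3}$$

Since $\mu_V=0$ and $e_1=\mu_1$, addition gives the first bound of the theorem. The second follows from $H_j+1/j\ge2$.

For convex $f$, a sequence that is optimal for $f(x)+\eta x^2$ is also optimal for $f$ when $\eta>0$ is small enough, because there are finitely many sequences.

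Finally, **Appendix 2** shows that $B_V(e^{-Kx})\to H_V-1$ as $K\to\infty$. ∎

The logarithmic growth is not confined to extreme functions. It occurs for Miltenburg's sum of squares and for every power above the first.

**Theorem 3.** *For every $V\ge2$:*

$$\tfrac12H_{V-1}\ \le\ B_V(x^2)\ \le\ H_V-1$$

*For each fixed $c>1$, $B_V(|x|^c)=\Theta(\log V)$ as $V\to\infty$.*

The upper bounds come from Theorem 2. The lower bound for $x^2$ is proved in **Appendix 2**, and that for $|x|^c$ in **Appendix 1**.

## 4. Examples

**Table 1** gives some values that follow from Theorem 1. Here $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

| $f(x)$ | $B(f)$ |
|---|---|
| $\lvert x\rvert$, or $\lambda x^++(1-\lambda)x^-$ with $0\le\lambda\le1$ | $2$ |
| $(\lvert x\rvert-d)^+$ with $0\le d<1$ | $d+2$ |
| $(\lvert x\rvert-d)^+$ with $d\ge1$ | $1$ |
| $x^2$ on $[-d,d]$, $d>0$, continued by its tangents | $d+2$ |
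| $x^2$ interpolated linearly at the even integers | $2$ |
| $x^2$ interpolated linearly at all the integers | $\infty$ |
| $\lvert x\rvert^c$ with $c>1$ | $\infty$ |

**Table 1**

For $V\le3$ we have $H_V-1\le\frac56$, so every convex function has an optimal sequence satisfying quota. For $V=4$ this fails for some functions, since $H_4-1=\frac{13}{12}$. For the sum of squares it fails for every $V\ge5$, since $\frac12H_4=\frac{25}{24}$.

The mechanism behind the lower bounds can be seen in a small instance. Take $f(x)=x^2$ and:

$$V=11,\ U=29;\qquad u_1=u_2=u_3=7,\quad u_4=\dots=u_{11}=1$$

Call the first three variants fast and the others slow. Suppose that an optimal sequence has a slow unit in position $s$, and unit $k$ of a fast variant in position $t>s$. Then (1) becomes:

$$3(s+t-1)\le29(k-1)$$

For $s\le3$, this is violated by one of the three fast units with $k=1$. For $s=4$, one of the six fast units with $k\le2$ has $t\ge7$, and it is violated again. The first four positions therefore all hold fast units, and some variant has discrepancy $2-\frac{28}{29}=\frac{30}{29}$ at instant 4.

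While the slow variants are waiting, their backlog has to be offset by the fast ones. Appendix 1 repeats this effect on many time scales.

## 5. Conclusions

At a single instant, all convex functions have a common optimum, and it satisfies quota. Over a whole sequence they behave very differently. For a convex function common to all variants, the smallest bound that never excludes the optimum is determined by the first affine piece of length 2 in each direction. With absolute discrepancies, it suffices to consider sequences that stay less than two units from the ideal output, and no smaller constant will do. With squared discrepancies, no constant will do.

For $V$ variants, the exact worst case over all convex functions is $H_V-1$. For the sum of squares we have determined the bound only to within a factor of two; its leading constant remains open.

## Appendix 1

**Groups of identical variants force $B(f)\ge\max(b^+,b^-)$, and $B_V(|x|^c)=\Omega(\log V)$ for $c>1$**

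Put $G(\beta)=\int_\beta^{\beta+1}g(y)\,dy$. We have $G(\beta)\le g(\beta+1)$. Equality holds exactly when $g$ is constant on $[\beta,\beta+1]$, that is, when $f$ is affine on $[\beta-1,\beta+1]$.

Fix $0<\varepsilon\le\frac12$, $L\ge2$ and integers $0=N_0<N_1<\dots<N_L=V$ with $N_1\ge1/\varepsilon$. Group $n$ $(1\le n\le L)$ consists of the variants $N_{n-1}+1,\dots,N_n$, each with demand $M^{L+1-n}$. Let $\nu_n(h)$ be the mean discrepancy of this group. Then $\nu_1=\mu_{N_1}$ and, for $n\ge2$:

$$\nu_n-\mu_{N_n}=\frac{\mu_{N_n}-\mu_{N_{n-1}}}{N_n/N_{n-1}-1}\tag{4}$$

In the next proposition, asymptotic notation refers to the integer $M\to\infty$, with everything else fixed.

**Proposition 3.** *Let $f$ be convex, and suppose that:*

$$G(\beta+3\varepsilon)<g(\beta+1-2\varepsilon)\qquad\text{for }0\le\beta\le(L-2)\varepsilon\tag{5}$$

*For each $M$, let an optimal sequence be given. Suppose that $z_m=O(1)$ and that $|\nu_n(h)-\mu_{N_n}(h)|\le\varepsilon$ for all $n,h$. Then $z_m\ge1+(L-2)\varepsilon$ for all large $M$.*

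*Proof.* We may assume that the positions of each group are filled by its variants in cyclic order. This rearrangement leaves $\nu_n$ and $\mu_{N_n}$ unchanged. Since it makes the outputs within a group differ by at most one, it increases neither $z_S$ nor $z_m$.

At any instant $h$, the last unit sequenced from group $n$ then has $\ell(h)\ge\nu_n(h)$, and the next one has $\ell(h)\le\nu_n(h)+1$.

Let $\rho_n$ be the rate of a variant in group $n$, and put $\rho_{L+1}=1/U$. Thus $\rho_n=M\rho_{n+1}$ and $\rho_1\le\varepsilon$. Since $z_m=O(1)$, a variant of group $n$ has $T+O(1)$ units in any interval of length $T/\rho_n$.

An *$n$-gap* is an interval of instants during which the outputs of groups $n+1,\dots,L$ do not change. As the discrepancies add up to zero, $\mu_{N_n}$ is nondecreasing on an $n$-gap, with slope $O(\rho_{n+1})$. We prove the following statement by descending induction on $n$:

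> There is an $n$-gap of length $\Omega(1/\rho_{n+1})$ on which $\mu_{N_n}\ge(L-n)\varepsilon$.

For $n=L$ we take the whole horizon. Now let $I$ be such a gap for some $n\ge2$, and put $\beta=(L-n)\varepsilon$.

*Step 1. Finding an early unit of group $n$.* The gap $I$ has length $\Omega(M/\rho_n)$, and $\rho_n\to0$. After the first unit of group $n$ in $I$, there is therefore a stretch of $I$, of length $\Theta(1/\rho_n)$, on which $-\rho_nh$ is congruent modulo 1 to a number in $[\beta+1-2\varepsilon,\ \beta+1-\varepsilon)$.

On this stretch, the last unit sequenced from group $n$ has $\ell(h)\ge\beta-\varepsilon$ and $\ell(h)\equiv-\rho_nh\pmod 1$. Hence it has $\ell(h)\ge\beta+1-2\varepsilon$.

The stretch contains $O(1)$ units of group $n$, so some part of it, of length $\Omega(1/\rho_n)$, contains none. Let $a$ be the last unit of group $n$ before this part, and $s$ its position. The interval $I'$ from $s$ to the end of the part is an $(n-1)$-gap of length $\Omega(1/\rho_n)$, and:

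$$\ell_a(h)\ge\beta+1-2\varepsilon\qquad(h\in I')$$

*Step 2. Comparison with group $n-1$.* Write $\rho=\rho_{n-1}$. For large $M$, the interval $(s,s+\sqrt M/\rho]$ is contained in $I'$, and $\mu_{N_{n-1}}$ varies by $o(1)$ on it. Apply (1) to $a$ and all the units of group $n-1$ in this interval. Let $t$ be the position of the last of them, so that $\rho(t-s)\to\infty$. If $y(h)$ is the value of $\ell(h)$ for the next unit of group $n-1$ after instant $h$, we obtain:

$$g(\beta+1-2\varepsilon)\ \le\ \frac1{t-s}\sum_{h=s}^{t-1}g(y(h))\tag{6}$$

Suppose that $\mu_{N_{n-1}}(s)<\beta+\varepsilon$. Then $y(h)\le\beta+2\varepsilon+1+o(1)$ for $s\le h<t$. As $\rho\le\varepsilon$, there is a number $C=\beta+3\varepsilon+1+o(1)$ such that $y(h)+\rho\le C$ for these $h$.

For real $\tau$, let $Y(\tau)$ be the representative of $-\rho\tau$ modulo 1 in $(C-1,C]$. If $\tau\in(h-1,h]$, the number $y(h)+\rho(h-\tau)$ is congruent to $-\rho\tau$ and does not exceed $C$. Hence $y(h)\le Y(\tau)$.

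The right side of (6) is therefore at most the mean of $g(Y(\tau))$ over $(s-1,t-1]$. This interval covers a number of periods of $Y$ that tends to infinity, so the mean is $G(\beta+3\varepsilon)+o(1)$. For large $M$ this contradicts (5).

Thus $\mu_{N_{n-1}}\ge\beta+\varepsilon$ at $s$, and hence throughout $I'$. The induction is complete.

*Step 3. The fastest group.* The 1-gap obtained has length $\Omega(M/\rho_1)$, so it contains the beginning of a cycle of group 1. At that instant, the variant just sequenced has discrepancy:

$$\nu_1+1-\frac1{N_1}\ \ge\ (L-1)\varepsilon+1-\varepsilon\ =\ 1+(L-2)\varepsilon\qquad∎$$

**The lower bound in Theorem 1.** When all $u_i=1$, every sequence has $z_m\ge1-1/V$. Hence $B(f)\ge1$.

Now let $1<b<b^+$. Then $G(\beta)<g(\beta+1)$ on $[0,b-1]$. By compactness, (5) holds with $\varepsilon=(b-1)/(L-2)$ for sufficiently large $L$.

If $B(f)<b$, every instance has an optimal sequence with $z_m<b$. Take $N_n=R^n$ for $1\le n\le L$, with an integer $R\ge1/\varepsilon$ such that $2b/(R-1)\le\varepsilon$. By (4), these sequences satisfy the hypotheses of Proposition 3. It gives $z_m\ge b$ for large $M$, a contradiction.

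Therefore $B(f)\ge b^+$, and reversal gives $B(f)\ge b^-$.

**The lower bound for $|x|^c$, $c>1$.** Here $g'(\beta)\sim c(c-1)\beta^{c-2}$ as $\beta\to\infty$. Uniformly for bounded $y$, we therefore have:

$$g(\beta+y)=g(\beta)+g'(\beta)\,(y+o(1))$$

Since $\frac12+3\varepsilon<1-2\varepsilon$ for $\varepsilon=\frac1{20}$, the inequality in (5) holds with this $\varepsilon$ for all large $\beta$. It remains true when $\varepsilon$ is decreased. By strict convexity and compactness, some $\varepsilon>0$, depending only on $c$, makes it hold for all $\beta\ge0$.

Choose an integer $R\ge1/\varepsilon$ with $(\ln R)/(R-1)\le\varepsilon$. For $V\ge R^2$, take $L=\lfloor\log_RV\rfloor$, $N_n=R^n$ for $1\le n<L$, and $N_L=V$. By (3), every optimal sequence satisfies:

$$|\mu_{N_n}-\mu_{N_{n-1}}|\le\ln(N_n/N_{n-1})\qquad(2\le n\le L)$$

The function $(\ln x)/(x-1)$ is decreasing, so (4) gives $|\nu_n-\mu_{N_n}|\le\varepsilon$. Also $z_m\le H_V-1$. Applying Proposition 3 to optimal sequences of least $z_m$ yields:

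$$B_V(|x|^c)\ \ge\ 1+\left(\lfloor\log_RV\rfloor-2\right)\varepsilon$$

## Appendix 2

**Widely separated rates give $B_V(x^2)\ge\frac12H_{V-1}$ and $B_V(e^{-Kx})\to H_V-1$**

**Proposition 4.** *Let $f$ be strictly convex. Suppose that there are continuous functions $F_1=f,F_2,\dots,F_V$ and constants $\theta_2,\dots,\theta_V$ with the following property. For each $j\ge2$ and each real $S$, the function*

$$\Phi_j(y,S)=f(y)+F_{j-1}(S-y)$$

*is strictly convex in $y$, takes equal values at the two ends of*

$$I_j(S)=\left[\frac Sj-\theta_j,\ \frac Sj-\theta_j+1\right]$$

*and has integral $F_j(S)$ over this interval. Then:*

$$B_V(f)\ \ge\ \sum_{j=2}^V\frac{\theta_j}{j-1}$$

*Proof.* Take $u_j=M^{V+1-j}$ and let $M\to\infty$. A family of sequences, one for each $M$, is *bounded* if $z_m=O(1)$. We write $\langle\cdot\rangle$ for the mean over $h=1,\dots,U$, and:

$$S_j=\sum_{i\le j}e_i=-\sum_{i>j}e_i$$

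*Step 1. Averaging.* Let $j\ge2$, and let $\chi$ be continuous and 1-periodic in its first argument. For any bounded family:

$$\langle\chi(e_j;e_{j+1},\dots,e_V)\rangle=\left\langle\int_0^1\chi(y;e_{j+1},\dots,e_V)\,dy\right\rangle+o(1)\tag{7}$$

To see this, divide the horizon into $u_j$ periods of length $1/r_j$. All but a fraction $O(1/M)$ of them contain no unit of a slower variant. In such a period, $e_{j+1},\dots,e_V$ vary by $O(1/M)$, while $e_j\equiv-r_jh$ runs once through the residues modulo 1 in steps of size $r_j\to0$. Convergence of the Riemann sums gives (7).

*Step 2. An expression for the cost.* Let $\Psi_j(\cdot,S)$ be the 1-periodic function that coincides with $\Phi_j(\cdot,S)$ on $I_j(S)$, and put $\Delta_j=\Phi_j-\Psi_j$. These functions are jointly continuous. By strict convexity, $\Delta_j\ge0$, with equality exactly when $y\in I_j(S)$.

Since $S_j-e_j=S_{j-1}$, $S_1=e_1$ and $S_V=0$, the following sum telescopes:

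$$\sum_{j=2}^V\left[\Phi_j(e_j,S_j)-F_j(S_j)\right]=\sum_{j=1}^Vf(e_j)-F_V(0)$$

By (7), $\langle\Psi_j(e_j,S_j)-F_j(S_j)\rangle\to0$. Every bounded family therefore satisfies:

$$\frac{z_S}U=F_V(0)+\sum_{j=2}^V\langle\Delta_j(e_j,S_j)\rangle+o(1)\tag{8}$$

*Step 3. A bounded family for which the sum in (8) tends to zero.* We place the variants in the order $V,V-1,\dots,2$, and variant 1 takes the remaining positions.

Suppose that the variants slower than $j$ have been placed, with bounded discrepancies. Then $S_j$ is known and bounded. Give unit $k$ of variant $j$ the date:

$$d_k=\frac1{r_j}\left(k-1+\theta_j-\frac{S_j(\lfloor k/r_j\rfloor)}j\right)$$

If this falls outside $[1,U]$, replace it by the nearest end. Place the units one after another, each in a free position nearest to its date.

We have $d_k=k/r_j+O(1/r_j)$. Any interval of length $1/r_j$ thus contains $O(1)$ of these dates and $O(1)$ slower units. Since $1/r_j\to\infty$, it follows inductively that each unit finds a position within $O(1)$ of its date. In particular, $e_j$ is bounded.

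Let $C$ be a sufficiently large constant. All but a fraction $O(1/M)$ of the instants $h$ are more than $C/r_j$ away from both ends of the horizon and from every slower unit. For such an $h$, each unit $k$ with $|k-r_jh|\le C/2$ occupies a position $t$ satisfying:

$$k-r_jt=\frac{S_j(h)}j-\theta_j+1+o(1)$$

Each of the other units lies on the same side of $h$ as $k/r_j$. Counting the units up to $h$ shows that $e_j(h)$ is within $o(1)$ of $I_j(S_j(h))$. Hence $\langle\Delta_j(e_j,S_j)\rangle\to0$.

At the end of the construction, $e_1=-\sum_{j\ge2}e_j$ is also bounded.

*Step 4. Optimal sequences.* For each $M$, choose an optimal sequence of least $z_m$. This family is bounded, by the upper bound in Theorem 2. By (8) and Step 3, it satisfies $\langle\Delta_j(e_j,S_j)\rangle\to0$ for every $j\ge2$.

Pass to a subsequence along which the distribution of $(e_1,\dots,e_V)$, at a uniformly chosen instant, converges weakly. In the limit, almost surely:

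$$v_j:=e_j-\mu_j\in[-\theta_j,\,1-\theta_j]$$

By (7), in the limit $e_j$ modulo 1 is uniform and independent of $(e_{j+1},\dots,e_V)$. This vector determines $\mu_j$ and $v_{j+1},\dots,v_V$. Consequently, $v_2,\dots,v_V$ are independent and uniform on their intervals.

From $\mu_{j-1}=\mu_j-v_j/(j-1)$ and $\mu_V=0$ we obtain:

$$e_1=-\sum_{j=2}^V\frac{v_j}{j-1}$$

For every $\eta>0$, this exceeds $\sum_j\theta_j/(j-1)-\eta$ with positive probability. The chosen sequences therefore exceed this value at some instant, for all large $M$ in the subsequence. ∎

**The sum of squares.** We have:

$$y^2+\frac{(S-y)^2}{j-1}=\frac{S^2}j+\frac j{j-1}\left(y-\frac Sj\right)^2$$

The hypotheses of Proposition 4 thus hold with $\theta_j=\frac12$ and $F_j(S)$ equal to $S^2/j$ plus a constant. Hence $B_V(x^2)\ge\frac12H_{V-1}$.

**The exponential.** Let $f(x)=e^{-Kx}$ with $K>0$; it has the same optimal sequences as the normalized function $e^{-Kx}+Kx-1$. We show inductively that the hypotheses hold with $F_j(S)=C_je^{-KS/j}$, where $C_1=1$ and $C_j>0$. Writing $y=S/j+v$:

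$$\Phi_j(y,S)=e^{-KS/j}\left(e^{-Kv}+C_{j-1}e^{Kv/(j-1)}\right)$$

The expression in parentheses is strictly convex. It takes equal values at $v=-\theta_j$ and $v=1-\theta_j$ when $\theta_j$ is the unique solution of:

$$e^{K\theta_j}\left(1-e^{-K}\right)=C_{j-1}\,e^{K(1-\theta_j)/(j-1)}\left(1-e^{-K/(j-1)}\right)$$

Its integral between these two values is then:

$$C_j=\frac jK\,e^{K\theta_j}\left(1-e^{-K}\right)$$

Put $\theta_1=0$ and let $K\to\infty$. Taking logarithms in the last two equations gives:

$$\frac{\ln C_j}K=\theta_j+o(1),\qquad j\theta_j=(j-1)\theta_{j-1}+1+o(1)$$

Thus $\theta_j\to(j-1)/j$, and Proposition 4 yields:

$$\liminf_{K\to\infty}B_V(e^{-Kx})\ \ge\ \sum_{j=2}^V\frac1j\ =\ H_V-1$$

Together with the upper bound, this completes the proof of Theorem 2.
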